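# On the Size of Bisimulation Quotients Generated by Polyhedral Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we count the states of the bisimulation quotient that Ding, Lazar and Belta construct for a stable linear system from $N$ slices of a polyhedral Lyapunov function. The system and observations are fixed, and $N$ grows as the target set shrinks. Suppose that the $n$ eigenvalues are nonzero and distinct, that no ratio of two of them is a root of unity, and that they have $s$ different moduli. Then, for every such Lyapunov function and every contraction rate outside an explicit countable set, the quotient has $\Theta(N^{n+s})$ states. Jordan blocks can add powers of $\log N$. For every invertible stable system we also find the order of the smallest quotient. It is $N$ for polytopic regions away from the origin, and $N^{d+1}$ when homogeneous linear predicates are added, where $d<n$ is a minimum of sums of observability ranks.

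## 1. Introduction

Finite abstractions allow model checking to be applied to systems with a continuous state space, at a cost governed by the number of abstract states. For a stable discrete-time linear system, Ding et al. (2012) obtain an exact abstraction by cutting the space between two sublevel sets of a polyhedral Lyapunov function into $N$ slices and refining them from the inside out. They point to a trade-off between the size of the quotient and the portion of the state space it covers, and they leave the reduction of this size to future work.

In this paper, we ask how many states the construction produces, and how many are needed. Under two nonresonance assumptions, it produces $N^{n+s}$ states up to logarithmic factors, where $s$ is the number of distinct moduli of eigenvalues. For a typical matrix, each real eigenvalue thus contributes a factor $N^2$ and each complex pair a factor $N^3$, whichever Lyapunov function is chosen. A real $2\times2$ Jordan block gives order $N^3\log N$. In contrast, order $N$ states suffice for fixed regions away from the origin.

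Our approach is to count the sequences of slices that trajectories can visit. We let each group of eigenvalues of equal modulus dominate during its own window of time. We then show that the facets met in that window observe the entire corresponding invariant subspace. An incidence bound turns this into a count that requires no Diophantine estimates.

The construction was extended to switched systems by Aydin Gol et al. (2012). We know of no earlier determination of its growth in $N$, although for $n=1$ the question reduces to counting factors of Sturmian words (Morse and Hedlund, 1940). Delimpaltadakis and Gleizer (2025) bound the size of inexact abstractions in terms of average distortion, which does not determine the size of a bisimulation. The idea that each free transition time contributes a factor $N$ is familiar from polynomial entropy (Hauseux and Le Roux, 2019).

Our counting arguments are also related to work in discrete geometry. Prop. 4.2 adapts the method of Beck (1983) to several families of unequal sizes; a two-family planar version of Beck's theorem is in Theran (2011). A minimum like the one in Sec. 5 governs the number of flats spanned by a point set (Do, 2016; Lund, 2018).

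Sec. 2 collects preliminaries and Sec. 3 states the problem. The Lyapunov quotient is treated in Sec. 4 and the smallest quotient in Sec. 5. Sec. 6 lists what remains open.

## 2. Preliminaries

We write $f\lesssim g$ or $f=O(g)$ if $f/g$ is bounded for large $N$, and $f\asymp g$ if also $g\lesssim f$. Constants may depend on the system, the Lyapunov function and the observations, but not on the target set. The *cells* cut out of an open set by finitely many hyperplanes are the connected components left after removing them.

### 2.1 Transition systems and bisimulations

We consider transition systems in which each state has exactly one successor. A partition of the states is a *bisimulation* if states in the same block have the same observation and their successors share a block. The *word* of a state with respect to a partition is the sequence of blocks visited by its trajectory. The coarsest bisimulation refining an observation preserving partition groups exactly the states with equal words.

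### 2.2 Results used in the proofs

* **(F1)** In a real projective space, $m$ points and $\Lambda$ lines have $O(m^{2/3}\Lambda^{2/3}+m+\Lambda)$ incidences. Moreover, $O(m^2/k^3+m/k)$ lines contain at least $k\ge2$ of the points. The constants are absolute (Szemerédi and Trotter, 1983).
* **(F2)** For fixed $n$, a subset of $\{1,\dots,T\}$ with no arithmetic progression of $n+1$ terms has $o(T)$ elements (Szemerédi, 1975).
* **(F3)** The powers of an element of a torus are equidistributed in the common kernel of the characters that are trivial on it (Weyl, 1916).
* **(F4)** Let $\hat A$ be an invertible $n\times n$ matrix with no ratio of distinct eigenvalues a root of unity. A scalar sequence $k\mapsto c\hat A^ky$ either vanishes identically or has at most $K(n)$ zeros (Schmidt, 1999).
* **(F5)** Finitely many sets of vectors have linearly independent representatives if any $q$ of the sets span a space of dimension at least $q$ (Rado, 1942).
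* **(F6)** Hyperplanes through the origin cut out at least as many cells as they have distinct intersection subspaces. Also, $m$ linear forms of fixed rank $r\ge1$ have $O(m^{r-1})$ sign vectors (see Zaslavsky, 1975).

## 3. Problem Formulation

We consider the system
$$x_{k+1}=Ax_k,$$
where $A\in\mathbb R^{n\times n}$ is Schur and, throughout the paper, **invertible**. Let $V(x)=\|Lx\|_\infty$, with $L$ of full column rank, satisfy $V(Ax)\le\rho V(x)$ for some $\rho\in(0,1)$. Thus $V(x)=\max_{\ell\in\mathcal L}\ell x$, where $\mathcal L$ is the set of rows of $L$ and $-L$.

The working set is $\mathcal X=\{V\le1\}$ and the target set is $\mathcal D=\{V\le\varepsilon\}$. Put $\Gamma_i=\varepsilon\rho^{-i}$, and let $N$ be the least integer with $\Gamma_N\ge1$, so that $N\asymp\log(1/\varepsilon)$. The *slices* are the level sets in $\mathcal X$ of
$$\sigma(x):=\min\{i\ge0\mid V(x)\le\Gamma_i\}.$$

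We fix finitely many polytopic regions in $\mathcal X\setminus\{0\}$. We also allow predicates $cx\ge0$, with $c$ in a finite set $\mathcal C$ of nonzero rows. The setting of Ding et al. (2012) is $\mathcal C=\emptyset$.

**Definition 3.1.** The embedding transition system has state set $\mathcal X$, with $x\to Ax$ outside $\mathcal D$ and $x\to x$ in $\mathcal D$. The observation $o(x)$ is a special symbol on $\mathcal D$. Elsewhere it lists the regions containing $x$ and the predicates true at $x$. As $x$ ranges over $\mathcal X$, let

* $M_{\min}$ be the number of words $(o(A^kx))_{k\ge0}$;
* $M_V$ be the number of words $(o(A^kx),\sigma(A^kx))_{k\ge0}$.

By Sec. 2.1, $M_{\min}$ is the size of the smallest bisimulation quotient. The algorithm of Ding et al. (2012) starts from the partition by $(o,\sigma)$ and splits only along preimages of existing blocks. It therefore never separates states with equal words for that partition. Since it ends with a bisimulation, its output, which we call the *Lyapunov quotient*, has exactly $M_V$ states.

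**Problem 3.1.** Let $A$, $V$, $\rho$, the regions and $\mathcal C$ be given. Find the orders of growth of $M_V$ and $M_{\min}$ as $\varepsilon\to0$.

**Example 3.1.** Ding et al. (2012) take
$$A=\begin{pmatrix}0.65&0.32\\-0.42&-0.92\end{pmatrix},\qquad\rho=0.94,$$
with three regions, and report $320$ states for $N=11$. The eigenvalues are $(-27\pm\sqrt{19273})/200$.

## 4. Counting the states of the Lyapunov quotient

Let $r_1,\dots,r_s$ be the distinct moduli of the eigenvalues, and let $\mathbb R^n=\bigoplus_jE_j$ be the corresponding invariant decomposition. Let $\nu_j$ be the largest size of a complex Jordan block on $E_j$. We call $E_j$ a *real chain* if it consists of a single Jordan block with a real eigenvalue. Define
$$\bar b:=\sum_j(\nu_j-1),\qquad b:=\sum_{E_j\text{ a real chain}}(\nu_j-1).$$

By the Jordan form, $A=r_jQe^Z$ on $E_j$, where $Q$ and $Z$ commute, $Z$ is nilpotent, and $Q$ is orthogonal for a suitable Euclidean norm $|\cdot|$. The Jordan chains of $Z$ give $Q$-invariant decompositions $E_j=\bigoplus_{q\ge0}F_{j,q}$, with $F_{j,0}=E_j\cap\ker Z$ and $ZF_{j,q+1}\subseteq F_{j,q}$. We denote the projections by $\pi_{j,q}$.

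### 4.1 The upper bound

There are order $N^2$ hyperplanes $\ell A^kx=\Gamma_i$, so a direct count gives only $N^{2n}$. The improvement comes from the dependence between slice indices at different times.

**Proposition 4.1.** For any choice of at most $n$ times $k_a\in[0,N]$, the vector $(\sigma(A^{k_a}x))_a$ takes $O(N^s\log^{\bar b}N)$ values on $\mathcal X$, uniformly in the times.

*Proof.* Write $x=\sum x_j$ with $x_j\in E_j$. Equivalence of norms gives $\sigma(A^kx)=\max_j\sigma(A^kx_j)+O(1)$. It suffices to show that each nonzero $y=x_j$ contributes $O(N\log^{\nu_j-1}N)$ vectors.

We have $V(A^ky)^2\asymp r_j^{2k}f(k)$, where $f(t)=|e^{tZ}y|^2$. This positive polynomial is a constant times a product of at most $\nu_j-1$ factors $|t-z|^2$, with $z\in\mathbb C$. Since $|f^{(q)}|\le(2\|Z\|)^qf$ on $\mathbb R$, Taylor's formula bounds $|\operatorname{Im}z|$ away from zero independently of $y$.

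If $k_*$ is the chosen time nearest to $z$, then
$$|k_a-z|\asymp\max(|k_a-k_*|,|k_*-z|).$$
Up to bounded factors, the ratios of these numbers are determined by $k_*$ and $\lfloor\log\min(|k_*-z|,N)\rfloor$. This leaves $O(\log N)$ possibilities for each $z$.

Hence the differences between the numbers $\log V(A^{k_a}y)$ have $O(\log^{\nu_j-1}N)$ possibilities, up to bounded errors. Together with $\max_a\sigma(A^{k_a}y)$, which has $O(N)$ values, they determine all $\sigma(A^{k_a}y)$ up to bounded errors. ∎

**Theorem 4.1.** In Prob. 3.1, $M_V\lesssim N^{n+s}\log^{\bar b}N$.

*Proof.* Let $\mathcal F$ consist of the affine functions defining $\mathcal X$, the regions and the predicates, and the differences of distinct rows in $\mathcal L$. The *record* of $x\in\mathcal X$ lists the signs of $f(A^kx)$ and $V(A^kx)-\Gamma_i$, for $f\in\mathcal F$ and $0\le k,i\le N$. It determines the word of $x$. It also fixes a maximizing row at each time, so the closure of the set of points with a given record is a polytope, possibly of lower dimension. Assign to the record a vertex $\bar x$ of this polytope.

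Call the following hyperplanes *active at $\bar x$*:

* $f(A^kx)=0$, when $f(A^k\bar x)=0$;
* $\ell A^kx=\Gamma_i$, when $\ell A^k\bar x=V(A^k\bar x)=\Gamma_i$.

They meet only in $\bar x$. Near $\bar x$, the sign vector of a point with respect to them determines its record.

Hyperplanes meeting in exactly one point have at most $3^n$ times as many sign vectors as independent $n$-subsets. This is clear for $n$ hyperplanes. Otherwise, delete a hyperplane $h$ without lowering the rank. Reinserting it adds at most twice the number of sign vectors induced on $h$, and the claim follows by induction.

Thus $M_V$ is at most $3^n$ times the number of independent $n$-sets of hyperplanes that are active at a common point of $\mathcal X$. There are $O(N^n)$ choices for their times, rows and functions $f$. The levels then satisfy $i=\sigma(A^k\bar x)$, and Prop. 4.1 bounds the number of choices for them. ∎

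### 4.2 The lower bound

Put $\alpha_j:=\log r_j/\log\rho$. We use two assumptions.

* **(A1)** Each eigenvalue has a single Jordan block, and no ratio of distinct eigenvalues is a root of unity.
* **(A2)** No $\alpha_j$ lies in the rational span of $1$ and the numbers $\arg(\lambda)/\pi$, where $\lambda$ ranges over the eigenvalues.

Almost every matrix satisfies (A1). For each $A$, (A2) excludes only countably many $\rho$.

We first show that $n$ transversal families of hyperplanes cut out as many cells as a grid, up to a constant. Members of the same family are allowed to cross.

**Proposition 4.2.** For each $n$ there is $\eta>0$ with the following property. Let $B\subseteq\mathbb R^n$ be open and convex, and let $H_1,\dots,H_n$ be nonempty finite sets of hyperplanes such that

(a) every choice of $h_a\in H_a$, $a=1,\dots,n$, intersects in a single point, which lies in $B$;

(b) no point of $B$ lies on more than $\eta|H_a|$ members of any $H_a$.

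Then these hyperplanes cut $B$ into at least $\eta\prod_a|H_a|$ cells.

*Proof.* Order the families so that $m_a:=|H_a|$ is nonincreasing, and choose the $h_a$ independently and uniformly. For a nonempty index set $S$ with largest element $a$, let $\mu(S)$ count the members of $H_a$ containing $\bigcap_{i\in S}h_i$.

We claim that for each $\delta>0$ there is $K$ such that $\Pr(\mu(S)>K)\le\delta$ once $\eta$ is small. Both $K$ and the bound on $\eta$ depend only on $\delta$ and $|S|$. We use induction on $|S|$. For $|S|=1$ we have $\mu(S)=1$.

Let $a'<a$ be the two largest elements of $S$. Regard hyperplanes as points in the projective space of affine functions, and project from the span of the $h_i$ with $i\in S\setminus\{a,a'\}$. By (a), the images $P$ of $H_a$ and $P'$ of $H_{a'}$ are well defined and disjoint. Give each image point a weight equal to its number of preimages. Then $\mu(S)$ is the total weight of $P$ on the line joining the images of $h_a$ and $h_{a'}$. We discard three events.

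First, by the induction hypothesis for $S\setminus\{a\}$ and $S\setminus\{a'\}$, there is $K_1$ such that both images have weight at most $K_1$, except with probability $\delta/3$.

Second, by (b), the line contains at most $\eta m_a$ points of $P$. For $2\le k\le\eta m_a$, (F1) gives $\Lambda=O(m_a^2/k^3+m_a/k)$ lines with between $k$ and $2k$ points of $P$. Since $m_a\le m_{a'}$, the number of pairs in $P\times P'$ on these lines is at most
$$2k\cdot O\big(\Lambda^{2/3}m_{a'}^{2/3}+\Lambda+m_{a'}\big)=O\Big(m_am_{a'}\big(k^{-1}+(k/m_a)^{1/3}\big)\Big).$$
Sum over $k=K_2,2K_2,4K_2,\dots$. Outside the first event, the line has at least $K_2$ points of $P$ with probability $O(K_1^2(K_2^{-1}+\eta^{1/3}))$. This is below $\delta/3$ for large $K_2$ and small $\eta$.

Third, outside the first two events, suppose the line contains a point of $P$ of weight above $K_3$. There are at most $m_a/K_3$ such points. One of them and $h_{a'}$ determine the line, which leaves at most $K_1K_2$ choices of $h_a$. The probability is at most $K_1K_2/K_3$, which is below $\delta/3$ for large $K_3$. The claim follows with $K=K_2K_3$.

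Apply the claim with $\delta=1/(2n)$ to each $S=\{1,\dots,a\}$. At least half of all choices have $\mu(S)\le K$ for all these sets. They yield at least $\prod_am_a/(2K^n)$ distinct flags $(h_1,\ h_1\cap h_2,\ \dots,\ h_1\cap\dots\cap h_n)$.

Finally, (a) implies that there are at least as many cells as flags. Insert the members of $H_1$ last. Each $h\in H_1$ adds at least as many cells as $H_2,\dots,H_n$ cut out of $B\cap h$, and induction on $n$ applies. Decreasing $\eta$ below $1/(2K^n)$ completes the proof. ∎

Next we find enough independent facets along one trajectory. Let $G$ be the closure of the powers of $Q$, and let $G^0$ be its identity component. Let $\mathcal L_j$ be the set of restrictions to $F_{j,0}$ of the rows in $\mathcal L$.

**Proposition 4.3.** Assume (A1). Fix $j$ and an open interval $I$. For $\omega=(g,t)\in G^0\times I$, put $\Phi_\omega=\pi_{j,0}\,ge^{tZ}$. There are $\xi\in E_j$ and pairs $(\omega_a,\ell_a)$, $a=1,\dots,\dim E_j$, such that $\ell_a$ is the only maximizer in $\mathcal L_j$ at $\Phi_{\omega_a}\xi$, and the forms $\ell_a\Phi_{\omega_a}$ are independent on $E_j$.

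*Proof.* For $|\lambda|=r_j$, let $v_\lambda$ be the eigenvector of $\lambda$. For $y\in E_j$ and a linear form $\ell$ on $F_{j,0}$,
$$\ell\Phi_\omega y=\sum_\lambda\chi_\lambda(g)\,p_{\lambda,y}(t)\,\ell v_\lambda .$$
Here $p_{\lambda,y}$ is a polynomial that is zero exactly when the $\lambda$-component of $y$ is zero. The $\chi_\lambda$ are characters of $G^0$. They are distinct by (A1), because $G^0$ contains a positive power of $Q$. Analyticity and independence of characters give:

$(*)$ If $\ell\Phi_\omega y$ vanishes on a nonempty open set of $\omega$, then $\ell v_\lambda=0$ whenever $y$ has a nonzero $\lambda$-component.

Call $\xi$ *full* if all its components are nonzero. For full $\xi$, applying $(*)$ to differences shows that the maximizer at $\Phi_\omega\xi$ is unique for a dense set of $\omega$. Say that $\xi$ *exposes* $\ell\in\mathcal L_j$ if $\ell$ is the unique maximizer for some $\omega$. This persists under small changes of $\xi$ and $\omega$.

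Let $\Sigma(\xi)$ be the set of $\lambda$ such that $\ell v_\lambda\ne0$ for some exposed $\ell$. Choose a full $\xi$ with $\Sigma(\xi)$ maximal. By density, $W(\omega):=V(\Phi_\omega\xi)$ is the maximum over the exposed forms.

Suppose that $\lambda\notin\Sigma(\xi)$. Let $y$ be the real component of $\xi$ belonging to $\lambda$ and $\bar\lambda$. The points $\xi_\tau=\xi+\tau y$, $\tau\ge0$, are full. Each form exposed by $\xi$ annihilates $\Phi_\omega y$, so
$$V(\Phi_\omega\xi_\tau)\ge W(\omega).$$
Equality for all $\omega$ holds at $\tau=0$ and fails for large $\tau$. Let $\tau^*$ be the largest value for which it holds.

At $\tau^*$, each form exposed by $\xi$ is still a maximizer on an open set. It is therefore exposed by the full point $\xi_{\tau^*}$, and hence by $\xi_\tau$ for $\tau$ slightly above $\tau^*$. For such $\tau$ the inequality is strict on an open set, at some point of which there is a unique maximizer $\ell'$. There,
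$$\ell'\Phi_\omega\xi_\tau>W(\omega)\ge\ell'\Phi_\omega\xi,$$
so $\ell'v_\lambda\ne0$. Thus $\Sigma(\xi_\tau)$ strictly contains $\Sigma(\xi)$, a contradiction.

Hence $\Sigma(\xi)$ contains every $\lambda$. By $(*)$, the forms $\ell\Phi_\omega$, with $\ell$ the unique maximizer at $\Phi_\omega\xi$, have trivial common kernel in $E_j$. We select a basis from them. ∎

**Theorem 4.2.** Under (A1) and (A2), $M_V\gtrsim N^{n+s}\log^bN$.

*Proof.* We count only the slice words $(\sigma(A^kx))_k$.

*Step 1: time windows.* Take $\bar\alpha>\max_j\alpha_j$ and put $w_j=\bar\alpha^2+\bar\alpha\alpha_j-\alpha_j^2/2$. The functions $w_j-\alpha_jt$ are positive on $[0,\bar\alpha]$. At $t=\bar\alpha-\alpha_j$, the $j$-th is strictly the largest.

By continuity, there are disjoint open intervals $I_j\subset(0,\bar\alpha)$, a bounded open box $U\subset\mathbb R^s$ and $\kappa>0$ with the following property. For $w\in U$ and $t\in I_j$, the numbers $w_{j'}-\alpha_{j'}t$ exceed $\kappa$, differ pairwise by at least $\kappa$, and have a fixed order with $j$ on top.

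Let $T=\lfloor\kappa'N\rfloor$, with $\kappa'>0$ so small that all coordinates in $TU$ are below $N/2$. For each of the $\asymp T^s$ integer points $u\in TU$, set
$$\Psi_u:=\varepsilon\sum_{j,q}\rho^{-u_j}T^{-q}\pi_{j,q}.$$
For large $N$, this maps any fixed bounded set into $\mathcal X$. With $t=k/T$, the inclusions $ZF_{j,q+1}\subseteq F_{j,q}$ give
$$A^k\Psi_u=\varepsilon\sum_{j,q}\rho^{k\alpha_j-u_j}T^{-q}\,\pi_{j,q}Q^ke^{tZ}.\tag{1}$$
For $t\in I_j$, the scalar coefficients in (1) have a fixed order, and each is $O(1/T)$ times the preceding one. The largest is $\theta_k:=\varepsilon\rho^{k\alpha_j-u_j}$, which belongs to $\pi_{j,0}$. All estimates below are uniform in $u$.

*Step 2: a base point.* If $E_j$ is not a real chain, take $\xi_j$ and triples $(g_a,t_a,\ell_a)$ from Prop. 4.3 with $I=I_j$.

If $E_j$ is a real chain of dimension $m$, let $v$ be an eigenvector with $V(v)=1$, and write $\pi_{j,0}e^{tZ}\xi=p_\xi(t)v$. This identifies $E_j$ with the polynomials of degree below $m$. The coordinate of $e^{tZ}\xi$ in $F_{j,q}$ is $p_\xi^{(q)}(t)$. Choose distinct $t_1,\dots,t_m\in I_j$, and let $\xi_j$ correspond to
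$$p(t)=\prod_{a<m}\frac{t-t_a}{t_m-t_a}.$$
A generic choice ensures $p^{(q)}(t_a)\ne0$ for all $a$ and $1\le q<m$. Put $g_a=\mathrm{Id}$, and define $\ell_a\in\mathcal L_j$ by $\ell_av=1$. We call $a<m$ the *root indices*. All other indices, for either kind of $E_j$, are *ordinary*.

Altogether there are $n$ indices, of which $b$ are root indices. Each $E_j$ has an ordinary index. When discussing an index $a$, we write $j$ for its subspace. The forms
$$\varphi_a:=\ell_a\pi_{j,0}\,g_ae^{t_aZ}$$
are a basis of the dual of $\mathbb R^n$. With $\xi^*=\sum\xi_j$, the number $\beta_a:=\varphi_a\xi^*$ is zero at root indices and positive at ordinary ones.

To resolve ties between rows, we seek the conditions
$$(\ell-\ell')\pi_{j',q}\,g_ae^{t_aZ}\xi^*\ne0\quad\text{whenever }\ell,\ell'\in\mathcal L,\ (\ell-\ell')\pi_{j',q}\ne0.\tag{2}$$
If $E_{j'}$ is not a real chain, a small perturbation of $\xi_{j'}$ achieves them and preserves the conclusion of Prop. 4.3. If it is a real chain, $G^0$ acts trivially on it, and (2) requires $p^{(q)}(t_a)\ne0$ for its polynomial $p$. For $t_a\notin I_{j'}$ this holds because, by Rolle's theorem, all zeros of $p^{(q)}$ lie in $I_{j'}$. So (2) fails only for $(j',q)=(j,0)$ at a root index. That case does not arise when $\ell$ and $\ell'$ both extend $\ell_a$.

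The sign of $(\ell-\ell')A^k\Psi_u\xi$ is now decided by the first nonzero term from (1). Hence there are rows $\hat\ell_a\in\mathcal L$ extending $\ell_a$, a small ball $B$ about $\xi^*$, and $\delta\in(0,1)$ such that the following holds for large $T$. If $\xi\in B$ and $k$ belongs to
$$\mathcal K_a:=\{k\mid|k/T-t_a|<\delta,\ \|Q^k-g_a\|<\delta\},$$
then $\hat\ell_a$ maximizes $\ell A^k\Psi_u\xi$. The maximum is over all of $\mathcal L$ for ordinary $a$, and over the extensions of $\ell_a$ for a root index.

For each root index, we also fix a small closed interval $J_a\subset I_j$ about $t_a$. Shrinking $B$, we may assume that each $p_\xi$, $\xi\in B$, has a zero $\tau_a(\xi)\in J_a$, and that $p_\xi'$ has a fixed sign and is bounded away from zero on $J_a$. From now on $B$ is fixed, while $\delta$ may be decreased.

*Step 3: the hyperplanes.* Let $H_a$ consist of the hyperplanes $\hat\ell_aA^k\Psi_u\xi=\Gamma_i$ for which $k\in\mathcal K_a$ and the number
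$$\gamma:=\Gamma_i/\theta_k=\rho^{u_j-k\alpha_j-i}$$
satisfies $|\gamma-\beta_a|<\delta$ and $\gamma\ge T^{-1/2}$. These levels satisfy $0<i<N$ for large $N$.

Different pairs $(k,i)$ give different hyperplanes. Otherwise a positive power of $A$ would have an eigenvalue in $\rho^{\mathbb Z}$, contrary to (A2). By (A2) and (F3), $(Q^k,k\alpha_j)$ is equidistributed in $G\times\mathbb R/\mathbb Z$. Thus, for small $\delta$, we have $|H_a|\asymp T$ at ordinary indices and $|H_a|\asymp T\log T$ at root indices.

After division by $\theta_k$, each equation in $H_a$ differs from $\varphi_a\xi=\beta_a$ by $O(\delta+1/T)$ in its coefficients. This gives condition (a) of Prop. 4.2 for small $\delta$.

For (b), a point lies on at most one member of $H_a$ for each $k$. At a root index this is a fraction $O(1/\log T)$ of the family. At an ordinary index, take $\delta$ so small that $i+k\alpha_j-u_j$ stays in an interval of length less than $1/2$. Suppose that a point $\xi$ lies on members of $H_a$ with times $k_0+mq$, for $m=0,\dots,n$ and some $q\ge1$. The second differences of their levels are integers of modulus below $1$, so the levels are $i_0-mi'$ for an integer $i'$. Hence
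$$\hat\ell_aA^{k_0}(A^q)^m\Psi_u\xi=\Gamma_{i_0}(\rho^{i'})^m,\qquad m=0,\dots,n.$$
By Cayley–Hamilton, $\rho^{i'}$ is an eigenvalue of $A^q$, contrary to (A2). By (F2), every point lies on $o(T)$ members of $H_a$. Prop. 4.2 now yields $\gtrsim T^n\log^bT$ cells in $B$.

*Step 4: distinct cells have distinct words.* Let $x=\Psi_u\xi$ and $x'=\Psi_u\xi'$, with $\xi,\xi'\in B$, have the same slice word. Suppose that $\hat\ell_aA^kx>\Gamma_i$ for a member of $H_a$. Then $V(A^kx)>\Gamma_i$, and so $V(A^kx')>\Gamma_i$. It suffices to show that $V(A^kx')=\hat\ell_aA^kx'$. At an ordinary index this is Step 2.

At a root index, (1) gives
$$A^{k'}x/\theta_{k'}=\pm p_\xi(k'/T)\,v+O(1/T)\qquad(k'/T\in J_a),\tag{3}$$
and likewise for $x'$. The sign is $+$ for $k'\in\mathcal K_a$. Take $k'/T\in J_a$ nearest to $\tau_a(\xi)$, so that $V(A^{k'}x)=O(\theta_{k'}/T)$. The slices agree and $\varepsilon\le\rho^{\kappa T}\theta_{k'}$, so the same bound holds for $x'$. Therefore $\tau_a(\xi')=\tau_a(\xi)+O(1/T)$.

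At $t=k/T$, both $p_\xi(t)$ and $|p_{\xi'}(t)|$ are at least $\frac12T^{-1/2}$, by (3). The zeros are only $O(1/T)$ apart, so $p_{\xi'}(t)$ is positive. By (3) again, a row with $\ell v<1$ cannot be a maximizer at $A^kx'$. Step 2 then gives $V(A^kx')=\hat\ell_aA^kx'$.

Finally, at an ordinary index we have $\sigma(A^kx)=u_j-k\alpha_j+O(1)$ for $k\in\mathcal K_a$. So a word arises from only boundedly many $u$. Summing over $u$ gives $M_V\gtrsim T^{n+s}\log^bT$. ∎

**Corollary 4.1.** Under (A1) and (A2), $M_V=N^{n+s+o(1)}$. If in addition $b=\bar b$, then
$$M_V\asymp N^{n+s}\log^bN.$$
Under (A1), the equality $b=\bar b$ holds whenever $A$ is diagonalizable over $\mathbb C$, has real spectrum, or has dimension at most three.

**Remark 4.1.** Neither assumption can be dropped. Take $L=\mathrm{Id}$, with no regions or predicates. For scalar $A$, the word depends only on $V(x)$, so $M_V\lesssim N^2$ in every dimension. For $A=\operatorname{diag}(\rho,\dots,\rho^n)$, it depends only on the slice indices of the coordinates, so $M_V\lesssim N^n$.

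The arguments of the eigenvalues in (A2) also matter. Take
$$F=\begin{pmatrix}-2&-1\\1&-2\end{pmatrix},\qquad A=e^{2F},\qquad\rho=e^{-\pi}.$$
Then (A1) holds and $\alpha_1=4/\pi$ is irrational. Along the flow $e^{tF}$, the function $V$ decreases strictly and is multiplied by $\rho$ in time $\pi/2$. The word thus depends only on the position of the flow's arrival time in $\mathcal D$ among the numbers $2k+i\pi/2$, for integers $0\le k,i\le N$. So $M_V\lesssim N^2$, although $n+s=3$.

**Example 4.1 (Example 3.1 continued).** The eigenvalues are real algebraic conjugates with different moduli. No positive power of either is rational, since it would then equal the same power of the other. Thus (A1) and (A2) hold, and $M_V\asymp N^4$.

## 5. Counting the states of the smallest quotient

In this section we determine the order of $M_{\min}$, without (A1) or (A2). Choose $p\ge1$ such that no ratio of distinct eigenvalues of $\hat A:=A^p$ is a root of unity. Let
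$$\hat{\mathcal C}:=\{cA^t\mid c\in\mathcal C,\ 0\le t<p\},\qquad O_c:=\{c\hat A^k\mid k\ge0\}.$$

**Definition 5.1.** For $S\subseteq\hat{\mathcal C}$, let $\operatorname{rk}(S)$ be the dimension spanned by the sets $O_c$, $c\in S$. This is the rank of the observability matrix of $(S,\hat A)$. Put
$$d:=\min_{\mathcal P}\sum_{S\in\mathcal P}(\operatorname{rk}(S)-1),$$
where $\mathcal P$ ranges over the partitions of $\hat{\mathcal C}$ into nonempty sets. For $\mathcal C=\emptyset$, put $d=0$.

This minimum is known as the Dilworth truncation of $\operatorname{rk}$. The partition with one block shows that $d\le n-1$. We need the following standard fact (see Edmonds, 1970).

**Proposition 5.1.** There are integers $d_c\ge0$, $c\in\hat{\mathcal C}$, with sum $d$ and with $\sum_{c\in S}d_c\le\operatorname{rk}(S)-1$ for every nonempty $S$.

*Proof.* Take a maximal nonnegative integer solution of the inequalities. Each $c$ belongs to a set for which equality holds. By submodularity of rank, equality also holds for the union of two such sets that intersect. The maximal such sets therefore form a partition, and $\sum d_c\ge d$. Summing the inequalities over a minimizing partition gives the converse. ∎

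**Theorem 5.1.** In Prob. 3.1, $M_{\min}\asymp N^{d+1}$. In particular, $M_{\min}\asymp N$ when $\mathcal C=\emptyset$.

*Proof.* The regions miss a neighborhood of the origin, so they can be visited only during a bounded number of initial steps. The entry time into $\mathcal D$ has at most $N+1$ values. The rest of the word is determined by the signs of $c\hat A^kx$, for $c\in\hat{\mathcal C}$ and $k\le N$. By (F6), each block $S$ of a partition contributes $O(N^{\operatorname{rk}(S)-1})$ sign vectors. This proves the upper bound.

For the lower bound, let $T=\lfloor\kappa N\rfloor$, and consider the hyperplanes $c\hat A^kx=0$ with $c\in\hat{\mathcal C}$ and $0\le k<T$. For any cell and any integer $m\in[pT,2pT]$, scale a point of the cell so that $V(A^mx)=\varepsilon$. Its entry time is exactly $m$. Since $A$ is invertible, $x\in\mathcal X$ if $\kappa>0$ is small enough. Different pairs of a cell and an entry time give different words. It remains to find $\gtrsim T^d$ cells, and we may assume $d\ge1$.

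List each $c$ exactly $d_c$ times, as $c_1,\dots,c_d$. For any $c'\in\hat{\mathcal C}$, Prop. 5.1 and (F5) provide independent rows
$$c_1\hat A^{k_1},\ \dots,\ c_d\hat A^{k_d},\ c'\hat A^{k'}.$$
Fix $k'$ and a nonzero maximal minor, and regard the minor as a function of $(k_1,\dots,k_d)$. In each variable separately it has the form $c\hat A^ky$. By (F4) and induction on the number of variables, it has $O(T^{d-1})$ zeros in $\{0,\dots,T-1\}^d$.

Apply this to every $c'$. For large $T$ and at least $T^d/2$ tuples, the span $W$ of $c_1\hat A^{k_1},\dots,c_d\hat A^{k_d}$ then contains no set $O_c$ entirely. For such $W$ and each $c$, choose $y$ annihilated by $W$ but not by all of $O_c$. By (F4), $W$ contains $c\hat A^k$ for at most $K(n)$ values of $k$. So $W$ arises from at most $K(n)^d$ tuples. The hyperplanes therefore have $\gtrsim T^d$ distinct intersection subspaces, and (F6) gives at least as many cells. ∎

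**Remark 5.1.** The refinement procedure of Ding et al. (2012) attains $M_{\min}$ if the sublevel sets are replaced by the polytopes $\mathcal X\cap A^{-i}\mathcal D$. These are nested, and $A$ maps each into the preceding one, as the procedure requires. The new slices record only the entry time, which the observation word already determines.

**Example 5.1 (Example 4.1 continued).** With the three regions, $M_{\min}\asymp N$, against $M_V\asymp N^4$. Adding one predicate $cx\ge0$ with $(c,A)$ observable gives $d=1$. Then $M_{\min}\asymp N^2$, while the order of $M_V$ is unchanged.

## 6. Conclusions and final remarks

We determined the growth exponent of the Lyapunov quotient under (A1) and (A2), and the order of the smallest quotient for every invertible stable system. Under those two assumptions, the slices inflate the quotient by a factor of order at least $N^s$, and at least $N^{n+s-1}$ when only regions away from the origin are observed.

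The power of $\log N$ is determined only between $b$ and $\bar b$ when the eigenvalues of one modulus include both a nonreal and a multiple eigenvalue. The general resonant case also remains open, as does the order of $M_{\min}$ for polytopic regions with the origin on their boundary.
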